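# Sink or Diverge: Softmax Normalization Breaks In-Context TD Learning, and an Attention Sink Repairs It

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax transformers can run temporal-difference (TD) learning in their forward pass. Convergence with depth has been proved under a contraction condition, and it is open whether that condition can be removed. We settle this question by treating attention as a kernel, which shows that the softmax denominator acts as an **off-policy weight**. Softmax TD can diverge on on-policy data at every discount factor $\gamma\in(0,1)$, and no choice of attention heads works for all discount factors. If the logits of each query vary by at most $\Delta$, then stability on all finite problems holds exactly when $\gamma\cosh(\Delta/2)\le1$. An **attention sink** restores stability, and we find the exact share of attention it must receive. The resulting softmax transformer is consistent, from one sampled trajectory, on every stationary ergodic reward process with bounded states and rewards.

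## 1 Introduction

An in-context reinforcement learner receives a trajectory from an unfamiliar environment and must estimate values without changing its parameters. The main theoretical account of this ability is that each transformer layer performs one TD step. It was first established for linear attention (Wang et al., 2025), whereas practical transformers use softmax.

Xie et al. (2026) showed that a softmax layer implements a softmax-weighted TD step. They proved convergence with depth under a contraction condition, and they list relaxing that condition and treating sampled trajectories as future work. The condition might appear to be technical. On-policy linear TD needs no such hypothesis, and normalization does not destabilize in-context kernel regression.

Our starting point is the work of He et al. (2026). They show that two heads of *unnormalized* exponential attention, acting on TD residuals, perform TD in a reproducing kernel Hilbert space (RKHS). They do not study convergence. We apply their idea to softmax and find that it also performs kernel TD, but with each transition weighted by its softmax denominator. Softmax TD is therefore off-policy even when its data are on-policy. This observation yields both the counterexamples and the repair.

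**Contributions.**

- **Divergence at every discount.** Three states on the real line suffice, so the contraction condition cannot simply be dropped (Theorem 4.1).
- **No attention pattern works for all discounts.** This holds for any number of heads, any key–query matrices and any fixed sinks (Theorem 4.2).
- **Exact thresholds.** We determine the largest safe logit spread and the smallest safe sink share. For states of equal norm, the critical inverse temperature has order $\sqrt{1-\gamma}$ (Theorem 4.3).
- **Convergence without contraction.** A softmax transformer with a sink satisfies a finite-sample bound on a single trajectory and is consistent across all bounded, stationary ergodic domains (Theorem 4.4).

## 2 Related Works

**In-context learning.** Cheng et al. (2024) interpret nonlinear attention as functional gradient descent and treat softmax as a normalized exponential kernel. The reversibility of a normalized kernel with respect to its degree measure is standard (Coifman and Lafon, 2006). Sander et al. (2022) show that row normalization destroys a gradient-flow structure of attention, and our proof of Theorem 4.2 uses a related non-closed differential form. Attention sinks were documented by Xiao et al. (2024). It is well known that a very large sink approximates unnormalized attention. That approximation does not give stability at unbounded depth, because the TD matrix can have arbitrarily small eigenvalues.

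**In-context reinforcement learning.** The closest works are Xie et al. (2026), who pose the question, and He et al. (2026), whose two-head construction we adapt. Our threshold for sink-free attention concerns diffuse attention, and we do not claim that it contains the condition of Xie et al. Our construction with a sink needs neither condition.

**Kernel-based and off-policy TD.** On-policy stability is due to Tsitsiklis and Van Roy (1997), and Baird (1995) gave the classical off-policy counterexample. Unnormalized kernel TD is analyzed by Berthier et al. (2022) and Duan et al. (2024). Lemma A.3 is an operator-angle argument in the sense of Gustafson (1968). Lemma A.6 adapts the energy argument of Bhandari et al. (2018) and the pathwise viewpoint of Lazaric et al. (2012).

## 3 Settings

**Reinforcement learning.** We consider a Markov reward process (MRP) with discount $\gamma\in(0,1)$, bounded rewards and value function $V$. Throughout,
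$$g=\sqrt{1-\gamma^2}.$$
States are identified with their feature vectors in $\mathbb R^d$, with the temperature absorbed into their scale. The context is a trajectory $(s_0,r_0,\dots,s_{n-1},r_{n-1},s_n)$.

A *finite MRP* has finitely many distinct states, a deterministic reward vector $r$, and an irreducible aperiodic transition matrix $P$ with stationary law $\pi$. Write $\|\cdot\|_\pi$ for the norm of $L^2(\pi)$ and its operator norm. The *correlation* of the MRP is $\|P-\mathbf 1\pi^\top\|_\pi\le1$. Its *logit spread* is $\max s^\top(x-x')$ over states $s,x,x'$.

**Transformer.** The input has $n$ context columns and one query column. A head forms keys, queries and values by linear maps and averages the values with softmax weights. A layer adds the outputs of its heads to its input. As in He et al. (2026), the value of the query column is masked to zero.

**Softmax and sinks.** Let $\kappa(s,x)=\exp(s^\top x)$, with RKHS $\mathcal H$. We give the key of the query column the constant logit $\log(nm)$, which makes it a sink of mass $m\ge0$. For $m=0$ that column is omitted from the softmax. The denominator at a state $s$ is then $nD_n(s)$, where
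$$D_n(s)=m+\frac1n\sum_{j=0}^{n-1}\kappa(s,s_j).$$

## 4 The In-Context Softmax TD Update

**Softmax TD update.** Let $V_0=0$ and $b_k^{(j)}=r_j+\gamma V_k(s_{j+1})-V_k(s_j)$. The update is
$$V_{k+1}(s)=V_k(s)+\frac{\alpha_k}{n}\sum_{j=0}^{n-1}b_k^{(j)}\,\frac{\kappa(s,s_j)}{D_n(s)}.\tag{1}$$
The case $m=0$ is softmax-weighted TD. By Lemma A.1, an $L$-layer transformer with two heads per layer outputs $V_L$, or the average $\bar V_L=\frac1L\sum_{k<L}V_k$, at any query state.

**Equivalent kernel TD update.** The kernel $\tilde\kappa(s,x)=\kappa(s,x)/(D_n(s)D_n(x))$ is positive definite, and (1) reads
$$V_{k+1}=V_k+\frac{\alpha_k}n\sum_j D_n(s_j)\,b^{(j)}_k\,\tilde\kappa(\cdot,s_j).$$
This is kernel TD with transition $j$ reweighted by $D_n(s_j)$.

**Long contexts.** For a finite MRP, put
$$D(s)=m+\sum_x\pi(x)\kappa(s,x),\qquad W(s,x)=\frac{\kappa(s,x)\pi(x)}{D(s)},\qquad A=W(I-\gamma P).$$
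The *sink share* at $s$ is $m/D(s)$. As $n\to\infty$, (1) becomes
$$V_{k+1}-V=(I-\alpha_kA)(V_k-V).\tag{2}$$

We call the MRP *stable* if every eigenvalue of $A$ has positive real part, and *unstable* if some eigenvalue has negative real part. Lemma A.2 transfers both notions to long sampled trajectories. Stability gives convergence for small constant steps. Instability gives divergence, for generic rewards, under all nonnegative steps with $\sum_k\alpha_k=\infty$.

**Several heads.** A *multi-head rule* replaces $\kappa(s,x)/D(s)$ by
$$\omega(s,x)=\sum_{h=1}^Hc_h\frac{e^{s^\top Q_hx}}{D^h(s)},\qquad D^h(s)=m_h+\sum_y\pi(y)e^{s^\top Q_hy},\tag{3}$$
using the empirical law in place of $\pi$ on a finite context. Here $Q_h\in\mathbb R^{d\times d}$, $m_h\ge0$ and $c_h\ne0$ are arbitrary. After merging heads, we may assume the pairs $(Q_h,m_h)$ are distinct.

### 4.1 Main Theoretical Results

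**Theorem 4.1 (Divergence at every discount).** Let $m=0$ and $\gamma\in(0,1)$.

(a) There is an unstable MRP with three states in $\mathbb R$. In higher dimension, there is one whose states have equal norm.

(b) There is a three-state MRP on which (2) fails to converge to $V$ for every sequence of real step sizes.

**Theorem 4.2 (No attention pattern works for all discounts).** Fix a multi-head rule and an open ball $\mathcal O\subset\mathbb R^d$ centered at $0$, with $d\ge2$.

(a) If some $Q_h$ has rank at least two, there is a finite MRP in $\mathcal O$ that is unstable for all $\gamma$ close to $1$.

(b) Otherwise, for each $\gamma$ there is a finite MRP in $\mathcal O$ with $\|V_k-V\|_\infty\ge2^{-H}$ for all contexts, depths and step sizes.

**Theorem 4.3 (Exact thresholds).**

(a) Let $m=0$, $\Delta>0$ and $\rho\in(0,1]$. All finite MRPs with logit spread at most $\Delta$ and correlation at most $\rho$ are stable if and only if
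$$\gamma\rho\cosh(\Delta/2)\le1.$$

(b) Let $\sigma\in(0,1)$. Stability holds for all finite MRPs and sink masses whose sink shares are all at least $\sigma$ if and only if
$$\sigma\ge\frac{1-g}{1+g}.$$

(c) Let $m=0$. All finite MRPs with $|s|^2\le\beta$ are stable if $\gamma\cosh\beta\le1$. Conversely, there are absolute constants $C$ and $\gamma_0<1$ such that, whenever $\gamma\ge\gamma_0$ and $\beta\ge C\sqrt{1-\gamma}$, the sphere $|s|^2=\beta$ in $\mathbb R^4$ contains an unstable MRP.

The last theorem allows general state spaces inside the ball $|s|^2\le\beta$. Put $B=e^\beta$, and let $\mathcal G$ be the RKHS of $\exp(s^\top x/2)$, which contains all polynomials. Define
$$\|U\|_n^2=\frac1n\sum_{j<n}U(s_j)^2,\qquad \|U\|_*^2=\|U\|_n^2+\frac BL\|U\|_{\mathcal H}^2.$$
The *coverage coefficient* of a query distribution $\mu$ is $\Lambda_\mu=\sup_{0\ne U\in\mathcal H}\|U\|^2_\mu/\|U\|_*^2$. It is at most $1$ for the empirical distribution.

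Let $K=[\kappa(s_i,s_j)]_{i,j<n}$ and $\Gamma_n=\log\det(I+K/B)$. The martingale differences $\xi_j=r_j+\gamma V(s_{j+1})-V(s_j)$ are bounded, hence conditionally $\varsigma$-sub-Gaussian for some $\varsigma$. Finally, let
$$\epsilon_n(f)^2=\frac1n\sum_{j<n}\big[(V-f)(s_j)-\gamma(V-f)(s_{j+1})\big]^2.$$

**Theorem 4.4 (Convergence without contraction).** Take $m=2B/g$, $\alpha_k=1/(2g)$ and $1\le L\le n$. Consider any MRP in the ball, with any initial distribution. With probability at least $1-\delta$, for all $f\in\mathcal G$ and all distributions $\mu$ on the ball,
$$\|\bar V_L-f\|_\mu\le14\sqrt{\Lambda_\mu}\left(\frac{\sqrt B\,\|f\|_{\mathcal G}}{g\sqrt L}+\frac{\epsilon_n(f)}{g^2}+\frac{\varsigma}{g^2}\sqrt{\frac{\Gamma_n+2\log(1/\delta)}n}\right).\tag{4}$$
Moreover:

(a) If $V\in\mathcal G$ and $L=n$, then on this event $\|\bar V_L-V\|_n^2=O((\log n)^{d+1}/n)$, with the other parameters fixed.

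(b) If the process is stationary and ergodic with law $\pi$, then, with no assumption on $V$,
$$\lim_{L\to\infty}\limsup_{n\to\infty}\|\bar V_L-V\|_\pi=0\quad\text{almost surely.}$$

**Discussion.** A constant denominator makes every finite MRP stable at every discount, by the proof of Lemma A.3. Theorem 4.2 therefore separates exponential attention from every softmax rule of the form (3). It also shows that the sink in Theorem 4.4 must depend on $\gamma$ if stability is to hold at unbounded depth. That sink leaves a share $O(\sqrt{1-\gamma})$ of attention for the context, which is the order allowed by Theorem 4.3(b).

The usual change-of-measure bound gives stability only when $\gamma e^{\Delta/2}<1$, or roughly $\Delta<2(1-\gamma)$. For $\rho=1$, the exact threshold is roughly $\sqrt{8(1-\gamma)}$.

**Proof of Theorem 4.1.** Take the states $1,M,M+1$, and let $S$ be the transition matrix of the cycle $1\to M+1\to M\to1$. Let $\pi$ be uniform and $P=\rho S+(1-\rho)\mathbf 1\pi^\top$.

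Since $W\mathbf 1=\mathbf 1$, the matrix $A$ has the eigenvalue $1-\gamma$. The other two eigenvalues have sum
$$T(\rho)=(\operatorname{tr}W-1)-\gamma\rho(\operatorname{tr}WS-1).\tag{5}$$
The eigenvalues of $W$ are positive (Lemma A.3), so $T(0)>0$. Also $\det(I-\gamma P)>0$, so these two eigenvalues of $A$ have positive product.

As $M\to\infty$, the rows of $W$ tend to $(0,p,1-p)$, $(0,0,1)$ and $(0,0,1)$, where $p=1/(1+e)$. Hence $\operatorname{tr}W\to1$, while
$$\operatorname{tr}WS=W(1,M)+W(M,M+1)+W(M+1,1)\to1+p.$$
Fix $M$ so large that $T(1)<0$, and let $\rho_*\in(0,1)$ be the zero of $T$. Every $\rho\in(\rho_*,1)$ gives an unstable MRP.

For equal norms, put $R=M+2$. Replace each state $x$ by $N$ copies $(x,\sqrt{R^2-x^2}\,e_{x,j})$, where the vectors $e_{x,j}$ are orthonormal, and choose the next copy uniformly. Functions that do not depend on $j$ form an invariant subspace. On it, the kernel differs from the original one only on the diagonal, by $(e^{R^2}-e^{x^2})/N$. Instability therefore persists for large $N$.

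At $\rho=\rho_*$, the two eigenvalues are $\pm\mathrm iy$ with $y\ne0$. Let $\ell$ be a left eigenvector for $\mathrm iy$, and choose rewards with $\ell V\ne0$. For all real steps,
$$|\ell(V_k-V)|=|\ell V|\prod_{j<k}|1-\mathrm i\alpha_jy|\ge|\ell V|.$$
This proves (b). ∎

**Proof of Theorem 4.2.** For (a), suppose $Q_1$ has rank at least two. We construct an MRP with $\operatorname{tr}A<0$. Consider the differential form
$$\theta_\pi=\nabla_x\omega(s,x)\big|_{x=s}\cdot ds=\sum_hc_h\frac{\vartheta_h}{D^h},\qquad \vartheta_h=e^{s^\top Q_hs}\,Q_h^\top s\cdot ds.$$
Heads with $Q_h=0$ contribute nothing and are omitted from these sums.

*Step 1: the form is not always closed.* Let $\pi_t=(1-t)\delta_0+t\delta_y$. Then $D^h(s)=m_h+1+t(e^{s^\top Q_hy}-1)$ and
$$d\theta_{\pi_t}=\sum_hc_h\left(\frac{d\vartheta_h}{D^h}-\frac{t\,e^{s^\top Q_hy}\,(Q_hy\cdot ds)\wedge\vartheta_h}{(D^h)^2}\right).$$
The analytic functions $(s,y)\mapsto(e^{s^\top Q_hy}-1)/(m_h+1)$ are nonzero. They are also pairwise distinct, by linear independence of exponentials. The rank assumption implies that $Q_1y\wedge Q_1^\top s$ is not identically zero.

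Choose distinct nonzero $s,y\in\mathcal O$ at which these functions have distinct nonzero values and this wedge product is nonzero. As a rational function of $t$, the form $d\theta_{\pi_t}(s)$ has a double pole at the zero of $D^1$, where every other head is regular. It is therefore nonzero for some $t\in(0,1)$.

By Stokes' theorem, there is a small circle $\mathcal C\subset\mathcal O\setminus\{0,y\}$ with $\oint_{\mathcal C}\theta_{\pi_t}\ne0$. For small $\varepsilon>0$, the same holds for $\pi'=(1-\varepsilon)\pi_t+\varepsilon\,\mathrm{Unif}(\mathcal C)$. Orient $\mathcal C$ so that $\oint_{\mathcal C}\theta_{\pi'}<0$.

*Step 2: move around the circle.* Let $x_1,\dots,x_N$ be equally spaced along $\mathcal C$, indexed cyclically, and put $\pi=(1-\varepsilon)\pi_t+\frac\varepsilon N\sum_j\delta_{x_j}$. Let $S$ fix $0$ and $y$ and send $x_{j-1}$ to $x_j$. Then $S$ preserves $\pi$.

As $N\to\infty$, the function $\omega$ converges in $C^2$ on compact sets to the one defined by $\pi'$. Taylor expansion gives
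$$\operatorname{tr}W(I-S)=\frac\varepsilon N\sum_j\big[\omega(x_j,x_j)-\omega(x_j,x_{j-1})\big]=\frac\varepsilon N\left(\oint_{\mathcal C}\theta_{\pi'}+o(1)\right).$$
This is negative for large $N$. For $P=\rho S+(1-\rho)\mathbf 1\pi^\top$, with $\rho$ and $\gamma$ close to $1$, continuity gives $\operatorname{tr}A<0$.

For (b), each head depends on $s$ only through one linear form $u_h^\top s$. Thus every $V_k$ is a sum of $H$ ridge functions, and a standard argument applies (Braess and Pinkus, 1993). Choose $v_h\perp u_h$ of length $\varepsilon3^{-h}$. For small $\varepsilon$, the $2^H$ subset sums are distinct points of $\mathcal O$, and
$$\sum_{J\subseteq\{1,\dots,H\}}(-1)^{|J|}V_k\Big(\sum_{h\in J}v_h\Big)=0.$$
Take any irreducible aperiodic chain on these points, with rewards for which $V$ is the indicator of $0$. The same alternating sum of $V$ equals $1$, which gives the bound. ∎

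**Proof of Theorem 4.3.** Let $\eta=(\max D-\min D)/(\max D+\min D)$.

(a) For states $x\ne x'$ we have $\kappa(x,s)\le e^\Delta\kappa(x',s)$ at every state $s$. Equality cannot hold at both $s=x$ and $s=x'$, because $|x-x'|^2>0$. Hence $D(x)<e^\Delta D(x')$. The stated condition then gives
$$\eta<\tanh(\Delta/2)\le\sqrt{1-\gamma^2\rho^2}.$$
By Lemma A.3, the eigenvalues of $A_0=W(I-\gamma(P-\mathbf 1\pi^\top))$ have positive real part. Both $A_0$ and $A=A_0-\gamma\mathbf 1\pi^\top$ preserve the constants, and they agree modulo constants. The remaining eigenvalue of $A$ is $1-\gamma$, so the MRP is stable.

If the condition fails, choose $0<a<\Delta$ and $\rho'<\rho$ with $\gamma\rho'\cosh(a/2)>1$. Lemma A.4 with $m_0=0$ gives an unstable MRP.

(b) Here $m<D\le m/\sigma$, so the condition gives $\eta<(1-\sigma)/(1+\sigma)\le g$. Apply Lemma A.3 to $\gamma P$.

If the condition fails, choose $\sigma<\sigma'<(1-g)/(1+g)$. Then $\gamma\cosh(\frac12\log\sigma')>1$. In Lemma A.4, choose $m_0$ so that $m_0/d_2=\sigma'$. As $a\to\infty$ we have $d_1/m_0\to1$, and hence $d_2/d_1\to1/\sigma'$. For large $a$ and $\rho'$ near $1$, the lemma gives an unstable MRP whose sink shares all exceed $\sigma$.

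(c) The logit spread is at most $2\beta$, so (a) gives the first claim. Lemma A.5 gives an unstable MRP on the sphere $|s|^2=C\sqrt{1-\gamma}$ in $\mathbb R^3$. Appending a constant coordinate reaches any larger sphere without changing $W$. ∎

**Proof of Theorem 4.4.** Write $\kappa_j=\kappa(\cdot,s_j)$, $\hat\Sigma=\frac1n\sum_j\kappa_j\otimes\kappa_j$ and $X=\sum_j\xi_j\kappa_j$. The TD residual of $f$ at step $j$ is
$$\xi_j+(V-f)(s_j)-\gamma(V-f)(s_{j+1}).$$
By Cauchy–Schwarz, the quantity $\mathcal N(f)$ in Lemma A.6 satisfies
$$\mathcal N(f)\le\epsilon_n(f)+\frac1n\big\langle X,(\hat\Sigma+\tfrac BLI)^{-1}X\big\rangle_{\mathcal H}^{1/2}.\tag{6}$$

We use the self-normalized inequality in separable Hilbert spaces (Abbasi-Yadkori, 2012). For predictable $\kappa_j$ and conditionally $\varsigma$-sub-Gaussian $\xi_j$, it states that with probability at least $1-\delta$,
$$\big\langle X,(n\hat\Sigma+BI)^{-1}X\big\rangle_{\mathcal H}\le\varsigma^2\big(\Gamma_n+2\log(1/\delta)\big).$$
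Since $L\le n$, this inequality, (6) and Lemma A.6 give (4).

(a) Split the Taylor series of $\kappa$ at degree $J$. This writes $K=K_1+K_2$ with both terms positive semidefinite, $\operatorname{rank}K_1\le(J+1)^d$ and $\operatorname{tr}K_2\le nB\beta^{J+1}/(J+1)!$. For some $J=O(\log n)$, the last bound is at most $B$. Then
$$\Gamma_n\le(J+1)^d\log(1+n)+1.$$
Now take $f=V$ and the empirical distribution in (4).

(b) Fix $L$ and a polynomial $f$. The ergodic theorem for Hilbert-valued variables gives $X/n\to0$ almost surely. It also gives convergence of $\hat\Sigma$ to its mean in Hilbert–Schmidt norm, so $\Lambda_\pi\le1$ for large $n$. Moreover, $\limsup_n\epsilon_n(f)\le2\|V-f\|_\pi$. By (6) and Lemma A.6,
$$\limsup_n\|\bar V_L-V\|_\pi\le\Big(1+\frac{28}{g^2}\Big)\|V-f\|_\pi+\frac{14\sqrt B\|f\|_{\mathcal G}}{g\sqrt L}.$$
Let $L\to\infty$, and use the density of polynomials with rational coefficients in $L^2(\pi)$. ∎

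## 5 Limitations

**Scope of the negative results.** Theorems 4.1 and 4.2 concern layers that perform TD updates with attention computed from the states. They are not lower bounds for arbitrary transformers. The thresholds in Theorem 4.3 are exact over classes of problems, and an individual MRP can be stable beyond them. Part (c) is sharp only up to a constant factor.

**Scope of the construction.** The weights in Theorem 4.4 depend on $d$, $\gamma$ and $L$. The sink logit also uses $\beta$ and $n$. The first term of (4) grows exponentially with $\beta$. We do not show that pretraining finds these weights, and we do not treat control.

## 6 Numerical Illustration

The following values are evaluations of the formulas above. No model was trained.

For the cycle $1\to5\to4\to1$, equation (5) gives $T(\rho)\approx0.0245-0.2474\,\gamma\rho$. This example is already unstable when $\gamma\rho\ge0.1$. State $1$ nearly ignores its own residual and copies part of its predecessor's residual, which increases with the value of state $1$.

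The thresholds of Theorem 4.3, with $\rho=1$, are as follows.

| $\gamma$ | Largest safe logit spread | Smallest safe sink share |
|---|---|---|
| 0.5 | 2.634 | 0.072 |
| 0.9 | 0.934 | 0.393 |
| 0.99 | 0.284 | 0.753 |

## 7 Discussion

Softmax normalization changes both the RKHS in which a transformer learns and the distribution under which it learns. Regression remains stable under the second change, but bootstrapping need not. This explains why convergence of softmax TD requires a hypothesis, and why controlling the denominator removes that requirement. The analysis also suggests a testable question: do transformers pretrained for longer horizons place more attention on sinks?

## A Construction Lemmas

**Lemma A.1 (Softmax implementation).** An $L$-layer transformer with two heads per layer computes $V_L(s_q)$ or $\bar V_L(s_q)$ for any query state $s_q$. Its weights do not depend on the trajectory.

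*Proof.* We adapt the construction of He et al. (2026). Use the context columns $(s_j,s_{j+1},1,0,r_j,0)$ and the query column $(0,s_q,1,\log(nm),0,0)$.

Both heads take blocks $(1,4)$ as key and block $5$ as value. Head 1 takes blocks $(1,3)$ as query, and head 2 takes blocks $(2,3)$. A query containing the state $s$ gives context column $j$ the weight $\kappa(s,s_j)/(nD_n(s))$.

In layer $k=0,\dots,L-1$, the heads write to block $5$ with coefficients $-\alpha_k$ and $\gamma\alpha_k$. Suppose block $5$ of each context column $j$ holds $b_k^{(j)}$. By (1), it changes by
$$\gamma(V_{k+1}-V_k)(s_{j+1})-(V_{k+1}-V_k)(s_j),$$
so it becomes $b_{k+1}^{(j)}$. The hypothesis holds at $k=0$, and hence at every layer.

Head 2 also writes to block $6$, with coefficient $w_k\alpha_k$. The query column thus accumulates $\sum_kw_k(V_{k+1}-V_k)(s_q)$. Take $w_k=1$ for $V_L$, or $w_k=(L-1-k)/L$ for $\bar V_L$. ∎

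**Lemma A.2 (Sampled trajectories).** Consider a finite MRP, with the rule (1) or (3).

(i) If $I-\alpha A$ has spectral radius below $1$ and $\alpha_k=\alpha$, then $\lim_n\lim_kV_k=V$ almost surely.

(ii) Suppose the MRP is unstable. For all rewards outside a proper subspace, there is $c>0$ with the following property. Almost surely, for all large $n$, all $k$ and all nonnegative steps,
$$\|V_k-V\|_\infty\ge c\prod_{j<k}(1+c\alpha_j)-1.$$

*Proof.* Once every state has been visited, group the terms of (1) by state. This gives (2) with empirical quantities $\hat A=\hat W(I-\gamma\hat P)$ and $\hat V=(I-\gamma\hat P)^{-1}r$. These converge almost surely to $A$ and $V$, which proves (i).

For (ii), let $E$ be the spectral projector of $A$ for the eigenvalues with negative real part. Take rewards with $EV\ne0$. By Lyapunov's theorem, there are an inner product and $c_0>0$ such that $\operatorname{Re}\langle Ax,x\rangle\le-2c_0\|x\|^2$ on the range of $E$.

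The corresponding projector $\hat E$ of $\hat A$ converges to $E$. For large $n$, we therefore have $\operatorname{Re}\langle\hat Ax,x\rangle\le-c_0\|x\|^2$ on the range of $\hat E$. On that range,
$$\|(I-\alpha_j\hat A)x\|\ge(1+c_0\alpha_j)\|x\|.$$
Apply this repeatedly to $\hat E(V_0-\hat V)$, which converges to $-EV\ne0$, and use equivalence of norms. ∎

**Lemma A.3 (Stability under reweighting).** The eigenvalues of $W$ lie in $(0,1]$. Suppose $\|T\|_\pi\le\tau<1$ and
$$\eta:=\frac{\max D-\min D}{\max D+\min D}<g_\tau:=\sqrt{1-\tau^2}.$$
Then every eigenvalue $\lambda$ of $W(I-T)$ has positive real part. Moreover, $|1-\alpha\lambda|<1$ whenever $0<\alpha\le(1-\eta/g_\tau)/(1+\eta)$.

*Proof.* Put $\nu=\pi D$. The form $\langle Wf,f\rangle_\nu$ is the Gram form of $\kappa$ evaluated at $\pi f$. Since $\kappa$ is strictly positive definite, $W$ is self-adjoint and positive definite in $L^2(\nu)$. Its entries are nonnegative and its row sums are at most $1$, so its eigenvalues are at most $1$.

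Let $W(I-T)e=\lambda e$ with $e\ne0$, and put $y=(I-T)e$. Both $y$ and $\lambda$ are nonzero. We have
$$2\operatorname{Re}\langle e,y\rangle_\pi=\|y\|_\pi^2+\|e\|_\pi^2-\|Te\|_\pi^2\ge\|y\|_\pi^2+g_\tau^2\|e\|_\pi^2.$$
Let $\bar D=(\max D+\min D)/2$, so that $|D/\bar D-1|\le\eta$. Then
$$\frac{2\operatorname{Re}\langle e,y\rangle_\nu}{\bar D}\ge\|y\|_\pi^2+g_\tau^2\|e\|_\pi^2-2\eta\|e\|_\pi\|y\|_\pi\ge\Big(1-\frac\eta{g_\tau}\Big)\big(\|y\|_\pi^2+g_\tau^2\|e\|_\pi^2\big).$$
On the other hand, $e=Wy/\lambda$ gives
$$\operatorname{Re}\langle e,y\rangle_\nu=\operatorname{Re}(1/\lambda)\,\langle Wy,y\rangle_\nu,\qquad 0<\langle Wy,y\rangle_\nu\le\bar D(1+\eta)\|y\|_\pi^2.$$
Hence $2\operatorname{Re}(1/\lambda)>(1-\eta/g_\tau)/(1+\eta)$. Finally, $|1-\alpha\lambda|<1$ holds exactly when $0<\alpha<2\operatorname{Re}(1/\lambda)$. ∎

**Lemma A.4 (Extremal four-state MRPs).** Let $a>0$, $m_0\ge0$ and $\rho'\in(0,1)$. Put $a_1=0$, $a_2=a$ and $d_i=m_0+e^{a_i}(1+e^a)/2$. Suppose
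$$\gamma\rho'\cosh\big(\tfrac12\log(d_2/d_1)\big)>1.$$
For all large $c$, there is an unstable four-state MRP with correlation $\rho'$ and sink mass $m=m_0e^{c^2}$. As $c\to\infty$, its logit spread tends to $a$ and its sink shares tend to $m_0/d_i$.

*Proof.* Let $h_i=c+a_i/c$ and $\phi_i=e^{-a_i}\sqrt{d_i}$. Take the states $(h_i,\pm\phi_i/c)$ for $i=1,2$, with uniform $\pi$. Let $S$ exchange the two indices and keep the sign, and put $P=\rho'S+(1-\rho')\mathbf 1\pi^\top$.

The logits are $c^2+a_i+a_j+O(c^{-2})$. The denominators depend only on $i$ and satisfy $e^{-c^2}D_i\to d_i$. This proves the claims about the spread and the shares.

Functions that are odd in the sign form an invariant subspace. On it, $P$ is $\rho'$ times the exchange, and $W$ has entries
$$W^o_{ij}=\frac{e^{h_ih_j}\sinh(\phi_i\phi_j/c^2)}{2D_i},\qquad c^2W^o_{ij}\to\frac12\sqrt{d_j/d_i}.$$
The trace of $c^2A$ on this subspace tends to $1-\gamma\rho'\cosh(\frac12\log(d_2/d_1))$, which is negative. ∎

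**Lemma A.5 (Divergence on a sphere).** Let $m=0$. There are absolute constants $C$ and $\gamma_0<1$ such that, for $\gamma\ge\gamma_0$, the sphere $|s|^2=\beta:=C\sqrt{1-\gamma}$ in $\mathbb R^3$ contains an unstable MRP.

*Proof.* Put
$$x(\theta)=\frac{2+\sin\theta}5,\qquad z(\theta)=\frac{2+\cos\theta}5,\qquad w=\sqrt{1-x^2-z^2}.$$
Let $N\ge5$ and $\tau=2\pi/N$. Take the $4N$ states $\sqrt\beta\,(x,\pm z,\pm w)$ at the angles $\theta=j\tau$. With probability $\gamma$, the chain moves from $\theta$ to $\theta-\tau$ and keeps both signs. Otherwise it moves to a uniformly chosen state.

Functions that are odd in the first sign and even in the second form an invariant subspace. The trace of $A$ on it is $\beta(F(0)-\gamma^2F(\tau))$, where
$$F(t)=\frac1N\sum_\theta\frac{e^{\beta xx_t}\sinh(\beta zz_t)\cosh(\beta ww_t)}{\beta D(\theta)}.$$
Here a subscript $t$ means evaluation at $\theta+t$.

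For $\beta\le1$, both $|F|$ and $|F''|$ are bounded by an absolute constant $C_0\ge1$. Also $D=1+\frac25\beta x+O(\beta^2)$, uniformly in $N$. Therefore
$$F'(0)=\frac1N\sum_\theta\Big[zz'+\beta(xz)(xz)'-\tfrac25\beta\,xzz'\Big]+O(\beta^2)=\frac{2\beta}{625}+O(\beta^2).$$
Indeed, the bracket is a trigonometric polynomial of degree at most four, so its grid average equals its mean. Its first two terms are derivatives, and $xzz'$ has mean $-1/125$.

For small $\beta$, it follows that $F(\tau)-F(0)\ge\tau\beta/625-C_0\tau^2$. Choose $N$ so that
$$\frac{\beta}{2500C_0}\le\tau\le\frac{\beta}{1250C_0}.$$
Then $F(\tau)-F(0)\ge c_1\beta^2$ for an absolute constant $c_1>0$, and
$$F(0)-\gamma^2F(\tau)\le-c_1\beta^2+2C_0(1-\gamma).$$
This is negative when $C^2>2C_0/c_1$. Taking $\gamma_0$ close to $1$ makes $\beta$ small enough. ∎

**Lemma A.6 (Pathwise energy estimate).** Use the parameters of Theorem 4.4 and fix any trajectory in the ball. For $f\in\mathcal G$, define
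$$\zeta=\frac1n\sum_j\big(r_j+\gamma f(s_{j+1})-f(s_j)\big)\kappa_j,\qquad \mathcal N(f)=\sup_{U\ne0}\frac{|\langle U,\zeta\rangle_{\mathcal H}|}{\|U\|_*}.$$
Then
$$\|\bar V_L-f\|_\mu\le14\sqrt{\Lambda_\mu}\left(\frac{\sqrt B\|f\|_{\mathcal G}}{g\sqrt L}+\frac{\mathcal N(f)}{g^2}\right).$$

*Proof.* Write $\mathcal N=\mathcal N(f)$ and $a=\alpha_k/m=1/(4B)$. On the ball, $1\le D_n/m\le1+g/2$.

**Step 1: remove the denominator.** Put $e_k=V_k-f$ and $U_k=(D_n/m)e_k$. The kernel of $\mathcal H$ is the square of the kernel of $\mathcal G$, so $\|uv\|_{\mathcal H}\le\|u\|_{\mathcal G}\|v\|_{\mathcal G}$ (Aronszajn, 1950). Since $\|1\|_{\mathcal G}=1$ and $\|\kappa_j\|_{\mathcal G}=e^{|s_j|^2}\le B$, we obtain
$$\|U_0\|_{\mathcal H}\le\tfrac32\|f\|_{\mathcal G}.$$
For fixed $k$, let $y_j=e_k(s_j)-\gamma e_k(s_{j+1})$. Then (1) becomes
$$U_{k+1}=U_k+a\Big(\zeta-\frac1n\sum_jy_j\kappa_j\Big).\tag{7}$$

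**Step 2: dissipation.** Let $\langle\cdot,\cdot\rangle_n$ denote the empirical inner product. Expanding squares and shifting the index gives
$$2\langle e_k,y\rangle_n\ge\|y\|_n^2+g^2\|e_k\|_n^2-\frac{e_k(s_n)^2}n.$$
We also have $2|\langle U_k-e_k,y\rangle_n|\le g\|e_k\|_n\|y\|_n$ and $e_k(s_n)^2\le B\|U_k\|_{\mathcal H}^2$. Hence
$$2\langle U_k,y\rangle_n\ge\frac12\|y\|_n^2+\frac{g^2}2\|e_k\|_n^2-\frac Bn\|U_k\|_{\mathcal H}^2.$$

**Step 3: the remaining terms.** Since $\|U\|_*^2\le2B\|U\|_{\mathcal H}^2$, we have $\|\zeta\|_{\mathcal H}^2\le2B\mathcal N^2$. The squared norm of the increment in (7) is therefore at most
$$2a^2\|\zeta\|_{\mathcal H}^2+2a^2B\|y\|_n^2\le a\mathcal N^2+\frac a2\|y\|_n^2.$$
Using $\|U_k\|_n\le\frac32\|e_k\|_n$, we also obtain
$$2a\langle U_k,\zeta\rangle_{\mathcal H}\le\frac{ag^2}9\|U_k\|_*^2+\frac{9a\mathcal N^2}{g^2}\le\frac{ag^2}4\|e_k\|_n^2+\frac{\|U_k\|_{\mathcal H}^2}{36L}+\frac{9a\mathcal N^2}{g^2}.$$
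Expand the squared norm of (7). The terms in $\|y\|_n^2$ cancel, and $L\le n$ gives
$$\|U_{k+1}\|_{\mathcal H}^2+\frac{ag^2}4\|e_k\|_n^2\le\Big(1+\frac1{2L}\Big)\|U_k\|_{\mathcal H}^2+\frac{10a\mathcal N^2}{g^2}.$$

**Step 4: sum over layers.** Multiply by $(1+\frac1{2L})^{-k-1}$, which lies in $[\frac12,1]$ for $k<L$, and sum. With $R=\|U_0\|_{\mathcal H}^2+10aL\mathcal N^2/g^2$, this gives
$$\max_{k\le L}\|U_k\|_{\mathcal H}^2\le2R,\qquad \frac1L\sum_{k<L}\|e_k\|_n^2\le\frac{32BR}{g^2L}.$$
By convexity, $\bar U=\frac1L\sum_{k<L}U_k$ satisfies
$$\|\bar U\|_*^2\le\frac{74BR}{g^2L}\le\frac{167B\|f\|_{\mathcal G}^2}{g^2L}+\frac{185\,\mathcal N^2}{g^4}.$$
Finally, $|\bar V_L-f|\le|\bar U|$ pointwise, and $\|\bar U\|_\mu\le\sqrt{\Lambda_\mu}\|\bar U\|_*$. Taking square roots completes the proof. ∎
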